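# A short proof of a corrected oracle inequality for the minimum discrepancy principle in $k$-NN regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averyanov and Celisse choose $k$ in $k$-NN regression by the minimum discrepancy principle. Their main theorem bounds the resulting loss by the risk at the first bias-variance crossing. We show that this theorem is false as stated, for two independent reasons: its constants must depend on the dimension, and it must account for any fall of the bias before the crossing. We prove the corrected theorem in under a page, using one concentration inequality and the outcome of the stopping test at two consecutive indices. Unless the bias falls by more than $4/3$ of the variance at the crossing, we recover both original inequalities with dimension-dependent constants, with higher probability, and without assuming a bounded regression function. We also prove the announced minimax rate for Lipschitz functions, for every design distribution on the unit cube.

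## 1 Introduction

The $k$-NN regression estimator is consistent under very weak conditions (Stone, 1977; Györfi et al., 2002), but the best $k$ depends on the unknown regression function. The discrepancy principle, which comes from inverse problems (Engl et al., 1996), selects the smoothest fit whose residual does not exceed the noise level. Averyanov and Celisse (2025), cited below as [AC], apply it to $k$-NN regression with an estimated noise level. Their Theorem 1 is an oracle-type inequality in the empirical norm, and their Corollary 1 is a minimax rate in the population norm.

The difficulty is that neither the bias nor the residual is monotone in $k$. The argument in [AC] introduces five auxiliary stopping rules and two monotone envelopes of the residual. It uses the Hanson–Wright and Laurent–Massart inequalities, a chaining bound for chaos processes, and a Laguerre expansion of a generalized chi-square density. We know of no other proof.

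**Contribution.** We do not prove Theorem 1 of [AC] exactly as stated, because Propositions 1 and 2 disprove it. We prove it with two changes, each forced by one of these counterexamples. The remainder depends on the dimension, and there is an extra term that vanishes when the bias is monotone. In the other respects our statement is at least as strong.

The proof needs none of the tools above. We work with the norms of the residual and of the error instead of their squares. These are Lipschitz functions of the noise, so one Gaussian concentration bound controls them all. The rest is deterministic. Corollary 1 of [AC] holds with no correction.

**Outline of the paper.** Sections 2 and 3 give the model, the rule, and the claim of [AC]. Section 4 states and proves the corrected theorem. Section 5 contains the counterexamples, and Section 6 concludes. The supplementary material proves two standard lemmas and the bound in the population norm.

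## 2 Statistical model, main assumption, and notation

We observe
$$
y_i=f^*(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\quad n\ge3,
$$
where $x_i\in\mathbb R^d$ and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. In vector form, $Y=F^*+\varepsilon$. The design is fixed, except in Corollary 1.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_n=n^{-1/2}\|\cdot\|$ for the empirical norm, and $\|\cdot\|_{\rm op}$ for the spectral norm. Inside $\|\cdot\|_n$, a function stands for its vector of values on the design. For a design distribution $\mathbb P_X$, the norm of $L_2(\mathbb P_X)$ is $\|\cdot\|_2$.

The only hypothesis on $f^*$ in Theorem 1 of [AC] is the following. Both counterexamples satisfy it, and our theorem does not need it.

**Assumption 1** (Boundedness). $|f^*|\le\mathcal M$ for a constant $\mathcal M>0$.

## 3 $k$-NN estimator and minimum discrepancy stopping rule

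### 3.1 $k$-NN regression estimator

Let $\mathcal N_k(x)$ index the $k$ design points nearest to $x$, and put
$$
f^k(x)=\frac1k\sum_{j\in\mathcal N_k(x)}y_j .
$$
Ties are broken at random in the usual way. Every design or query point carries an independent uniform label in $[0,1]$, and among equidistant points the one whose label is closest to that of $x$ comes first. We regard the label as part of the point, and condition on the labels when the design is fixed. In particular, $i\in\mathcal N_k(x_i)$. For distinct design points, Theorem 1 allows any tie-breaking rule that is independent of the noise.

The vector of fitted values is $A_kY$, where each row of $A_k$ has $k$ entries equal to $1/k$, one of them on the diagonal. Thus $\operatorname{tr}A_k=\operatorname{tr}A_k^\top A_k=n/k$. Define the squared bias, the variance, and the empirical risk by
$$
B^2(k)=\|(I_n-A_k)F^*\|_n^2,\qquad V(k)=\frac{\sigma^2}{k},\qquad R_k=\|(I_n-A_k)Y\|_n^2 .
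$$
The trace identities give
$$
\begin{aligned}
\mathrm{MSE}(k)&:=\mathbb E\|f^k-f^*\|_n^2=B^2(k)+V(k),\\
\bar R_k&:=\mathbb ER_k=\sigma^2+B^2(k)-V(k).
\end{aligned}\tag{1}
$$

### 3.2 Related work

**Discrepancy principle.** Bounding the bias through the accepted index and the variance through a rejected one is the classical analysis for deterministic noise (Engl et al., 1996, Section 4.3). We follow that pattern. Statistical oracle inequalities are known for spectral filters (Blanchard et al., 2018; Celisse and Wahl, 2021) and for projection flows (Miftachov and Reiß, 2025). In those settings the bias and the residual are monotone.

**Cross-validation.** The closest earlier argument is that of Azadkia (2019) for leave-one-out cross-validation. She bounds the spectral norm by Stone's cone lemma, concentrates the quadratic and linear parts of the score separately, and takes a union bound over $k$. Her score for $k-1$ neighbors equals $R_k/(1-1/k)^2$ (Kanagawa, 2024). We borrow the spectral bound and the union bound. Concentrating the unsquared norm removes the split into two parts, and with it the dependence on the size of $f^*$.

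**Nearest neighbor geometry.** Proposition 2 exploits a hub, that is, a point that is a neighbor of many others (Radovanović et al., 2010). The proof of Corollary 1 uses a known packing argument (see Liitiäinen et al., 2008) and the comparison with balls of mass $k/n$ used by Devroye et al. (1994).

### 3.3 Bias-variance trade-off and minimum discrepancy principle rule

The statistic $2R_2$ estimates $\sigma^2$ with bias
$$
b:=2\bar R_2-\sigma^2=2B^2(2)\ge0 .
$$
The reference index and the stopping rule of [AC] are
$$
k^*=\min\{k\le n: B^2(k)\ge V(k)+b\},\qquad k^\tau=\max\{k\le n:R_k\le2R_2\}.
$$
We say that $k^*$ *exists* if the first set is nonempty, and otherwise put $k^*=n$. Always $k^\tau\ge2$.

We refer to the arXiv version of [AC] with threshold $2R_2$, and have not compared it with the journal text. Under Assumption 1, its Theorem 1 asserts that
$$
\|f^{k^\tau}-f^*\|_n^2\le8V(k^*)+2b+r_0\tag{2}
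$$
and, if $k^*$ exists, that
$$
\|f^{k^\tau}-f^*\|_n^2\le4\,\mathrm{MSE}(k^*)-2b+r_0.\tag{3}
$$
Here $v\ge0$ is arbitrary and
$$
r_0=C_1\Big(\frac{v\sigma^2}n+\sqrt{\frac{v\sigma^4}n}+\sqrt{\frac{v\sigma^2}n}\Big)+C_2\sqrt{\frac{\log n}n},
$$
with $C_1=C_1(\mathcal M,\sigma)$ and $C_2=C_2(\sigma)$. For any $v_2\ge4\mathcal M^2/\sigma^2$, the failure probability is claimed to be at most
$$
18e^{-v}+5\exp\Big(-\min\Big(1,\frac{\sigma^2}{128\mathcal M^2}\Big)nv_2^2\big(1-n^{-3/2}2^{-n/2}\big)^2\Big)+\frac{5(v_2+v_2^2)}{\sqrt{n(n/2-1)}}.\tag{4}
$$

The quantity missing from (2) and (3) is the fall of the bias before the crossing:
$$
D:=\max_{k<k^*}B^2(k)-B^2(k^*-1)\ \ge0 .
$$
It is zero whenever $B^2$ is nondecreasing on $\{1,\dots,k^*-1\}$.

## 4 Theoretical optimality result

**Theorem 1** (Corrected bound in the empirical norm). *There is a constant $C_d$, depending only on $d$, with the following property. For $v\ge0$ put*
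$$
r=C_d\,\sigma^2\Big(\frac vn+\sqrt{\frac vn}+\sqrt{\frac{\log n}n}\Big).
$$
*For every design and every $f^*$, with probability at least $1-e^{-v}$,*
$$
\|f^{k^\tau}-f^*\|_n^2\le4V(k^*)+2b+3D+r.\tag{5}
$$
*In particular, if $D\le\frac43V(k^*)$, then on the same event (2) holds with $r$ in place of $r_0$, and so does (3) when $k^*$ exists.*

*Proof.* By Lemma 2 in Appendix A, all the matrices $A_k$ and $I_n-A_k$ have spectral norm at most a constant $\kappa=\kappa(d)$. Put
$$
\delta=\frac{\kappa\sigma}{\sqrt n}\Big(1+\sqrt{2v+2\log(4n)}\Big),\qquad s=\sqrt{2\bar R_2}=\sqrt{\sigma^2+b},\qquad\eta=(s+4\delta)^2-s^2 .
$$
Gaussian concentration (Lemma 1) and a union bound over $2n$ norms show that, with probability at least $1-e^{-v}$,
$$
\Big|\sqrt{R_k}-\sqrt{\bar R_k}\Big|\le\delta,\qquad\Big|\|f^k-f^*\|_n-\sqrt{\mathrm{MSE}(k)}\Big|\le\delta\qquad\text{for all }k\le n.\tag{6}
$$
We work on this event, where also $|\sqrt{2R_2}-s|\le2\delta$.

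*The index $k=k^\tau$ is accepted.* From $R_k\le2R_2$ we get $\sqrt{\bar R_k}\le s+3\delta$. Since $k\ge2$, (1) gives $\mathrm{MSE}(k)=\bar R_k+2V(k)-\sigma^2\le\bar R_k$. Hence
$$
\|f^{k}-f^*\|_n^2\le\big(\sqrt{\mathrm{MSE}(k)}+\delta\big)^2\le2V(k)-\sigma^2+\big(\sqrt{\bar R_k}+\delta\big)^2,
$$
and so
$$
\|f^{k^\tau}-f^*\|_n^2\le2V(k^\tau)+b+\eta.\tag{7}
$$

*Every larger index is rejected.* From $R_k>2R_2$ we get $\sqrt{\bar R_k}\ge s-3\delta$. The inequality $x^2\ge s^2+2s(x-s)$ then gives $\bar R_k\ge s^2-6s\delta\ge s^2-\eta$. By (1), this says
$$
V(k)\le B^2(k)-b+\eta\qquad\text{for }k^\tau<k\le n.\tag{8}
$$

*Comparison with $k^*$.* Let $j=k^\tau+1\ge3$, so that $2V(k^\tau)\le3\sigma^2/j$. If $j\ge k^*$, then $\sigma^2/j\le V(k^*)$. Otherwise $k^*\ge4$, and (8) together with the definitions of $D$ and $k^*$ gives
$$
\frac{\sigma^2}{j}\le B^2(k^*-1)+D-b+\eta\le V(k^*-1)+D+\eta\le\tfrac43V(k^*)+D+\eta .
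$$
In both cases the right side of (7) is at most $4V(k^*)+3D+b+4\eta$. Since $s\le\sigma+\sqrt b$ and $32\sqrt b\,\delta\le b+256\delta^2$,
$$
4\eta=32s\delta+64\delta^2\le b+32\sigma\delta+320\delta^2\le b+r
$$
when $C_d$ is a large enough absolute multiple of $\kappa^2$. This proves (5).

If $3D\le4V(k^*)$, then (5) gives (2). If $k^*$ exists, then $2V(k^*)+b\le\mathrm{MSE}(k^*)$, and (2) gives (3). ∎

We add three comments.

First, the failure probability $e^{-v}$ is smaller than (4), and $\mathcal M$ appears nowhere. When $k^*$ exists, (5) bounds the loss by $2\,\mathrm{MSE}(k^*)+3D+r$.

Second, one can remove $D$ by giving the crossing a margin. Define $k^*_\eta$ like $k^*$, with $b-\eta$ in place of $b$. Then (8) gives $k^\tau+1\ge k^*_\eta$, and (7) bounds the loss by $3V(k^*_\eta)+b+\eta$, with no condition on the bias.

Third, comparing $j$ with an arbitrary index $m$ instead of $k^*$ gives, on the same event,
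$$
\|f^{k^\tau}-f^*\|_n^2\le3\min_{m\le n}\max\Big\{V(m),\max_{k\le m}B^2(k)\Big\}+2b+r .
$$
For a monotone bias, the first term is at most $3\min_m\mathrm{MSE}(m)$.

**Example 1.** Let $\mathcal F_{\rm Lip}(L)$ consist of the $L$-Lipschitz functions on $[0,1]^d$ that vanish at the origin. Under the uniform design, the minimax risk over this class is at least a constant times $n^{-2/(d+2)}$ (see Györfi et al., 2002, Theorem 3.2).

The rule attains this rate. The next statement contains Corollary 1 of [AC] and is proved in Appendix B.

**Corollary 1** (Risk in the population norm). *Let $d\ge3$. Let $x_1,\dots,x_n$ be i.i.d. from any distribution $\mathbb P_X$ on $[0,1]^d$, independent of the noise. Then for every $f^*\in\mathcal F_{\rm Lip}(L)$,*
$$
\mathbb E\|f^{k^\tau}-f^*\|_2^2\le C(d,L,\sigma)\,n^{-2/(d+2)} .
$$

## 5 Counterexamples to the uncorrected statement

Take $\sigma=1$, $v=\log n$ and $v_2=4\mathcal M^2$. For fixed $\mathcal M$, both $r_0$ and the bound (4) tend to zero. To refute (2) or (3), it therefore suffices to make the loss exceed the remaining terms by a fixed amount with probability bounded away from zero.

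### 5.1 The fall of the bias cannot be ignored

**Proposition 1.** *Fix $d\ge18$ and $\sigma=1$. There is $p>0$ such that, for every large multiple $n$ of $2^d$, some design of distinct points in $\mathbb R^d$ and some $f^*$ with $|f^*|\le d$ have the following properties. The index $k^*$ exists and equals $d+2$, $b=0$, and*
$$
8V(k^*)\le4\,\mathrm{MSE}(k^*)\le0.48,\qquad\mathbb P\big(\|f^{k^\tau}-f^*\|_n^2\ge0.49\big)\ge p .
$$

Thus (2) and (3) both fail, even if $C_1$ and $C_2$ may depend on $d$. In the construction, $B^2(k)$ stays just below $V(k)$ for $3\le k\le d+1$, so the noise can cause all these indices to be rejected.

*Proof. The design.* Put $q=2^d$ and $w_j=(q+2^{j-1})^{1/2}$. Consider the box with vertices $(w_1u_1,\dots,w_du_d)$, $u\in\{-1,1\}^d$. Flipping the signs in a set $J$ moves a vertex by squared distance $4(q|J|+\sum_{j\in J}2^{j-1})$. These numbers are distinct. Hence every vertex ranks the vertices of the box by the same list of flips, which begins
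$$
J_1=\emptyset,\quad J_2=\{1\},\quad\dots,\quad J_{d+1}=\{d\},\quad J_{d+2}=\{1,2\}.
$$
The design consists of $n/q$ translates of this box, with centers $5\|w\|\,3^le_1$ for $l=1,\dots,n/q$. The distances from one center to all the centers are distinct multiples of $5\|w\|$. Each vertex is at distance $\|w\|$ from its center. So each point meets its neighbors one whole box after another, starting with its own.

*The bias.* Let $a=\frac12(0,\sqrt3,1,\dots,1)$, so that $\|a\|^2=(d+1)/4$. For $\theta>0$, let the regression function equal $\theta\langle a,u\rangle$ at vertex $u$ of each box, and zero off the design.

For $k\le q$, let $\nu_j$ count the sets among $J_1,\dots,J_k$ that contain $j$. The entry of $(I_n-A_k)F^*$ at vertex $u$ is $\frac{2\theta}k\sum_j\nu_ja_ju_j$. Averaging its square over $u$ gives
$$
B^2(k)=\frac{\theta^2}{k^2}\Big(3\nu_2^2+\sum_{j\ge3}\nu_j^2\Big).
$$
The bracket equals $0$ for $k\le2$, equals $k$ for $3\le k\le d+1$, and equals $d+10$ for $k=d+2$. Each later set contains some $j\ge2$, so it raises the bracket by at least one. Therefore $b=0$, $2\bar R_2=1$, and
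$$
B^2(k)\ge\theta^2/k\quad\text{for }3\le k\le q,\qquad\text{with equality for }3\le k\le d+1.\tag{9}
$$

Now let $k>q$. A neighborhood consists of whole boxes, on each of which $f^*$ sums to zero, and at most one partial box. The sum over the partial box has absolute value at most $\frac\theta2\sum_u|\langle a,u\rangle|\le q\theta\|a\|/2$. So $\|A_kF^*\|_n\le\theta\|a\|/2$, whereas $\|F^*\|_n=\theta\|a\|$. It follows that
$$
B^2(k)\ge\theta^2\|a\|^2/4\ge\theta^2\qquad\text{for }k>q.\tag{10}
$$

*A signal just above the critical size.* Put $c=\kappa(1+\sqrt{2\log(8q)})$ and $K=3qc$; both depend only on $d$. Let $\mathbb P_+$ be the law of $Y$ for $\theta=1+K/\sqrt n$. By (1), (9) and concavity of the square root,
$$
\sqrt{\bar R_k}\ge\sqrt{1+\frac{\theta^2-1}q}\ge1+\frac{\theta-1}q=1+\frac{3c}{\sqrt n}\qquad\text{for }3\le k\le q .
$$
By Lemma 1, with probability at least $3/4$ we have $|\sqrt{R_k}-\sqrt{\bar R_k}|\le c/\sqrt n$ for all $k\le q$. On that event,
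$$
\sqrt{R_k}\ge1+\frac{2c}{\sqrt n}>1+\frac{\sqrt2\,c}{\sqrt n}\ge\sqrt{2R_2}\qquad\text{for }3\le k\le q .
$$
For $k>q$, (10) gives $\bar R_k\ge3/2$. By (6) with $v=\log4$, all these indices are rejected with probability at least $3/4$ once $n$ is large. Thus $\mathbb P_+(k^\tau=2)\ge1/2$.

*A signal just below it.* The counterexample is $\theta=1-1/\sqrt n$, with law $\mathbb P_-$. Here $|f^*|\le d$. For large $n$, the values of the bracket show that $k^*$ exists and equals $d+2$, and that
$$
8V(k^*)\le4\,\mathrm{MSE}(k^*)\le\frac{8(d+6)}{(d+2)^2}\le0.48 .
$$
We finish by a standard change of measure. The means of $\mathbb P_+$ and $\mathbb P_-$ are at squared Euclidean distance $\Delta=(K+1)^2\|a\|^2$, which does not depend on $n$. The Gaussian likelihood ratio satisfies $\mathbb E_-(d\mathbb P_+/d\mathbb P_-)^2=e^\Delta$. By Cauchy–Schwarz,
$$
\mathbb P_-(k^\tau=2)\ge e^{-\Delta}\,\mathbb P_+(k^\tau=2)^2\ge e^{-\Delta}/4 .
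$$
By Lemma 1, the loss at $k=2$ tends in probability to $\mathrm{MSE}(2)=1/2$. So $p=e^{-\Delta}/8$ works. ∎

In this example $D\le1/3$ and $V(k^*)=1/(d+2)$. Taking $d$ large shows that no absolute constant in place of $8$ repairs (2). It also shows that the coefficient $3$ of $D$ in (5) cannot be lowered below $3/2$.

The example locates the gap in [AC]. Their Corollary 2 involves a margin $t-\Delta t$, which is later treated as a free parameter. Here the available margin $V(k)+b-B^2(k)$ is only $O(n^{-1/2})$ throughout $3\le k<k^*$.

### 5.2 The constants must depend on the dimension

**Proposition 2.** *Let $d=n$, $\sigma=1$, $f^*=0$, and $x_i=i\,e_i$, where $e_1,\dots,e_n$ is the standard basis. Then $b=D=0$ and $V(k^*)=1/n$, but for all large $n$,*
$$
\mathbb P\big(\|f^{k^\tau}-f^*\|_n^2\ge1/17\big)\ge1/3 .
$$

*Proof.* The bias vanishes, so $b=D=0$ and $k^*=n$. For $j\ne i$ we have $\|x_i-x_j\|^2=i^2+j^2$, so each point ranks the others by increasing index. With $S_k=y_1+\dots+y_k$, this gives
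$$
(A_kY)_i=\frac{S_{k-1}+y_{\max(i,k)}}k .
$$
For $k\ge2$, the residual is $y_i-S_k/k$ when $i\le k$, and $(1-1/k)(y_i-S_{k-1}/(k-1))$ when $i>k$. Centering each of these two blocks at its own mean can only reduce its sum of squares. Hence
$$
R_k\ge\frac{(1-1/k)^2}n\Big(\|Y\|^2-\frac{S_k^2}k-\frac{(S_n-S_k)^2}{n-k}\Big),
$$
where the last term is omitted for $k=n$. The subtracted terms are $\chi^2_1$ variables, so their maximum over $k$ is $O_{\mathbb P}(\log n)$. Together with the law of large numbers, this yields
$$
\min_{k\ge5}R_k\ge\frac{16}{25}-o_{\mathbb P}(1),\qquad2R_2=\frac{1+y_1^2}2+o_{\mathbb P}(1).
$$
Since $5/8<16/25$, we have $k^\tau\le4$ on the event $|y_1|\le1/2$, up to a set of vanishing probability. This event has probability above $0.38$. Finally, for each $k\le4$,
$$
\|A_kY\|_n^2=\frac{1+S_{k-1}^2}{k^2}+o_{\mathbb P}(1)\ge\frac1{16}-o_{\mathbb P}(1).\qquad∎
$$

For this design, the first column of $I_n-A_2$ has norm $\sqrt n/2$. This contradicts the bound $\|I_n-A_k\|_{\rm op}\le2$ in Lemma 4 of [AC]. The Gershgorin argument given there controls eigenvalues, which do not bound the singular values of a nonsymmetric matrix.

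## 6 Conclusion

Once the residual and error norms are concentrated, the analysis of the rule reduces to two facts: $k^\tau$ is accepted and its successor is rejected. They give the theorem of [AC] with two necessary corrections, and the minimax optimality of the rule over Lipschitz classes is unaffected. Proposition 1 uses a finely tuned signal, has a very small $p$, and requires $d\ge18$. We have not determined whether the term $D$ is needed in low dimension.

# Supplementary material

Appendix A contains the two lemmas used for Theorem 1. Appendix B is needed only for Corollary 1.

## A Auxiliary lemmas

We quote two textbook facts, Gaussian concentration and the Gaussian Poincaré inequality (Boucheron et al., 2013, Theorems 5.6 and 3.20). If $g:\mathbb R^n\to\mathbb R$ is $\ell$-Lipschitz and $Z=g(\varepsilon)$, then for $t\ge0$,
$$
\mathbb P\big(|Z-\mathbb EZ|>\sigma\ell\sqrt{2t}\big)\le2e^{-t},\qquad\operatorname{Var}Z\le\sigma^2\ell^2 .
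$$

**Lemma 1** (Concentration of a norm). *Let $Z=\|\mu+H\varepsilon\|_n$ for a fixed vector $\mu$ and a fixed matrix $H$. For $t\ge0$, with probability at least $1-2e^{-t}$,*
$$
\big|Z-\sqrt{\mathbb EZ^2}\big|\le\frac{\sigma\|H\|_{\rm op}}{\sqrt n}\big(1+\sqrt{2t}\big).
$$

*Proof.* Apply both facts with $\ell=\|H\|_{\rm op}/\sqrt n$, and use $0\le\sqrt{\mathbb EZ^2}-\mathbb EZ\le\sqrt{\operatorname{Var}Z}$. ∎

The second lemma is Stone's (1977) cone argument, used as in Azadkia (2019, Lemma 3.3).

**Lemma 2** (Spectral norm). *There is $\gamma_d$, depending only on $d$, such that $\|A_k\|_{\rm op}^2\le\gamma_d$ for all $k$. Hence $A_k$ and $I_n-A_k$ have spectral norm at most $\kappa:=1+\sqrt{\gamma_d}$.*

*Proof.* Cover $\mathbb R^d\setminus\{0\}$ by finitely many cones, say $\gamma_d-2$, such that any two vectors in one cone make an angle below $\pi/3$.

Fix $j$ and a cone. Consider the indices $i$ with $j\in\mathcal N_k(x_i)$ and $x_i-x_j$ in that cone, and pick one for which $x_i$ is farthest from $x_j$. All the points considered are strictly closer to this $x_i$ than $x_j$ is. So there are at most $k-1$ of them. For indices $i\ne j$ with $x_i=x_j$, the same argument applies to the labels on either side of the label of $x_j$.

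Thus $j$ belongs to at most $\gamma_d(k-1)+1\le\gamma_dk$ neighborhoods. By Jensen's inequality, for $z\in\mathbb R^n$,
$$
\|A_kz\|^2\le\frac1k\sum_i\sum_{j\in\mathcal N_k(x_i)}z_j^2\le\gamma_d\|z\|^2.\qquad∎
$$

## B Proof of Corollary 1

Constants now depend only on $d$, $L$ and $\sigma$. Put $\mathcal M=L\sqrt d$, so that $|f^*|\le\mathcal M$. The crude bound $|f^k-f^*|\le2\mathcal M+\max_i|\varepsilon_i|$ gives
$$
\mathbb E\|f^{k^\tau}-f^*\|_2^4\le Cn.\tag{11}
$$
In particular, we may assume that $n$ is large.

### B.1 The bias and the empirical loss

Fix the design and $k$, and let $\rho_i=\max_{j\in\mathcal N_k(x_i)}\|x_i-x_j\|$. Consider the open balls with centers $x_i$ and radii $\rho_i/2$. If several of them share a point and the $i$th is the largest, then all their centers lie at distance less than $\rho_i$ from $x_i$. So no point lies in more than $k$ balls.

All the balls lie in one ball of radius $\sqrt d$. Comparing volumes gives $\sum_i(\rho_i/2)^d\le k\,d^{d/2}$. By Jensen's inequality,
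$$
B^2(k)\le\frac{L^2}n\sum_i\rho_i^2\le4dL^2(k/n)^{2/d}.
$$

Take $m=\lfloor c_0n^{2/(d+2)}\rfloor$, with $c_0>0$ so small that this bound gives $B^2(k)\le V(m)/2$ for all $k\le m$. For large $n$ we have $2\le m\le n$, and so $b\le V(m)$.

Apply the proof of Theorem 1 conditionally on the design, with $v=2\log n$. Uniformly in the design, $\eta=O(\sqrt{\log n/n})$, which is $o(1/m)$ because $d\ge3$. If $k^\tau<m$, then (8) would give $V(m)\le V(m)/2+\eta$, which is false for large $n$. Together with (7), this shows that with probability at least $1-n^{-2}$,
$$
k^\tau\ge m\qquad\text{and}\qquad\|f^{k^\tau}-f^*\|_n^2\le C/m.\tag{12}
$$

### B.2 A deterministic approximation of the estimator

Hoeffding's inequality cannot be applied directly to $f^k-f^*$, which depends on the sample. We first approximate $f^k$ by a deterministic function. In what follows, $\mathbb P_X$ includes the law of the label.

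For a query point $x$, let $U_x(x')$ be the probability that a fresh point precedes $x'$ in the neighbor order of $x$. The labels remove ties, so $U_x(X)$ is uniform on $[0,1]$ for $X\sim\mathbb P_X$. The sets $G_k(x)=\{U_x\le k/n\}$ are therefore increasing initial segments of that order, of mass $k/n$. Define
$$
h_k(x)=\frac nk\int_{G_k(x)}f^*\,d\mathbb P_X,\qquad W(x)=\max_{m\le k\le n}|f^k(x)-h_k(x)|.
$$
We claim that
$$
\mathbb E\|W\|_2^2+\mathbb E\|W\|_n^2\le C/m.\tag{13}
$$

Fix $x$, and for bounded $g$ put
$$
Z_k(g)=\sum_{j=1}^n\Big(g(x_j)\mathbb I\{x_j\in G_k(x)\}-\int_{G_k(x)}g\,d\mathbb P_X\Big).
$$
One of the sets $\mathcal N_k(x)$ and $\{j:x_j\in G_k(x)\}$ contains the other, and their sizes differ by $|Z_k(1)|$. Hence
$$
k\,|f^k(x)-h_k(x)|\le\Big|\sum_{j\in\mathcal N_k(x)}\varepsilon_j\Big|+|Z_k(f^*)|+\mathcal M|Z_k(1)|.\tag{14}
$$

Let $(T_k)$ be a martingale with $\mathbb ET_k^2\le\alpha k$. Doob's inequality $\mathbb E\max_{k\le N}T_k^2\le4\mathbb ET_N^2$, applied to the dyadic blocks $2^lm\le k<2^{l+1}m$, gives
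$$
\mathbb E\max_{m\le k\le n}\frac{T_k^2}{k^2}\le\sum_{l\ge0}\frac{4\alpha\,2^{l+1}m}{(2^lm)^2}=\frac{16\alpha}m.\tag{15}
$$
Given the design, the noise sum in (14) has independent centered increments in $k$. So (15) applies to it with $\alpha=\sigma^2$.

For the other two terms we use symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.1). For i.i.d. bounded random vectors $\zeta_j$, independent random signs $\xi_j$, and any norm $|\cdot|$,
$$
\mathbb E\Big|\sum_j(\zeta_j-\mathbb E\zeta_j)\Big|^2\le4\,\mathbb E\Big|\sum_j\xi_j\zeta_j\Big|^2.
$$
We take the norm $|z|=\max_{m\le k\le n}|z_k|/k$. At the cost of a factor $4$, this replaces $Z_k(g)$ by
$$
T_k=\sum_j\xi_jg(x_j)\mathbb I\{x_j\in G_k(x)\}.
$$
Given the design, this sum also has independent centered increments. Unconditionally, $\mathbb ET_k^2\le k\|g\|_\infty^2$. So (15) applies again, and $\mathbb EW(x)^2\le C/m$ uniformly in $x$.

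For $x=x_i$, condition on $x_i$ and replace the $i$th summand of $Z_k(g)$ by that of a fresh point. This changes $Z_k(g)$ by at most $2\|g\|_\infty$, so the same argument gives $\mathbb EW(x_i)^2\le C/m$. This proves (13).

### B.3 The risk in the population norm

The $n$ functions $(h_k-f^*)^2$ are deterministic and take values in $[0,4\mathcal M^2]$. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-2}$,
$$
\|h_k-f^*\|_2^2\le\|h_k-f^*\|_n^2+C\sqrt{\log n/n}\qquad\text{for all }k.
$$
When this and (12) both hold, two applications of the triangle inequality give
$$
\|f^{k^\tau}-f^*\|_2\le\|W\|_2+\|W\|_n+\|f^{k^\tau}-f^*\|_n+C(\log n/n)^{1/4}.
$$
By (12) and (13), this event contributes at most $C/m$ to the risk. Its complement has probability at most $2n^{-2}$, and contributes at most $Cn^{-1/2}\le C/m$ by (11) and Cauchy–Schwarz. Since $m$ is of order $n^{2/(d+2)}$, the corollary follows. ∎
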